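# Subadditivity of the extreme Box-Cox conditional tail expectation: a sharp threshold near convex and independent heavy-tailed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applying a Box-Cox transform of order $a<1$ makes the conditional tail expectation (CTE) easier to estimate under heavy tails, but destroys its subadditivity in general. We determine when subadditivity survives. Consider all laws whose density is within a factor $C$ of a convex (Borell) density with tail parameter $\gamma$, the origin being a central point. For $a\gamma<1$, the back-transformed Box-Cox CTE is subadditive on all linear portfolios, at all levels below a threshold free of the dimension and of the law, if and only if
$$(C-1)(1-a)<1/\gamma-1 .$$
No symmetry, smoothness or regular variation is assumed. Apart from the equality case, the same boundary holds for long portfolios near any number of independent centered losses, drawn from finitely many regularly-varying densities with extreme-value indices in $(1/2,\gamma]$. For $1/2<\gamma<1$, where the CTE has no uniformly root-$n$ estimator, some order $a$ is both coherent at extreme levels and root-$n$ estimable on the first family of models exactly when $C(2\gamma-1)<1$.

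**Keywords:** Conditional tail expectation, Box-Cox transform, Coherent risk measures, Convex measures, Heavy-tailed distributions.

**MSC classification codes:** 91G70, 60E15, 62G32.

## 1 Introduction

For a continuous loss $Y$, let $q_\alpha(Y)$ be the Value-at-Risk (VaR), so that $\mathbb P(Y>q_\alpha(Y))=\alpha$. The main argument for preferring the conditional tail expectation $\mathbb E(Y\mid Y>q_\alpha(Y))$ is its coherence [2]: merging two portfolios cannot create risk. Its drawback is statistical. The usual central limit theorem [8] needs a finite variance, whereas fire insurance data have extreme-value indices between $0.6$ and $0.8$ [1].

Allouche, El Methni and Girard [1] therefore study
$$\mathcal M_{a,\alpha}(Y)=\mathbb E\big(K_a(Y)\mid Y>q_\alpha(Y)\big),\qquad K_a(y)=\int_1^y u^{a-1}\,du .$$
Their direct estimator is asymptotically Gaussian when $2a\gamma<1$, with $\gamma$ the extreme-value index. In monetary units, the risk measure is
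$$R_{a,\alpha}(Y)=K_a^{-1}\big(\mathcal M_{a,\alpha}(Y)\big)=\mathbb E\big(Y^a\mid Y>q_\alpha(Y)\big)^{1/a},$$
a geometric mean when $a=0$. It is a Bregman superquantile [17], or tail quasi-linear mean [3], and it moves from the VaR to the CTE as $a$ increases from $-\infty$ to $1$. Estimation thus calls for a small $a$. The question addressed here is how small $a$ can be before the reason for using the CTE is lost. It is a quantitative form of the conflict between coherence and robustness [9].

Two groups of earlier results are relevant. First, under multivariate regular variation with $\gamma<1$, the VaR of a fixed pair of losses is asymptotically subadditive as $\alpha\to0$ [11, 13, 19]. Such first-order results do not give a level that works for all pairs, since the margin vanishes for nearly proportional portfolios. Second, exact subadditivity is known under symmetry. For the VaR, see [16] for independent risks, and Meyer and Reisner [20] and Bobkov [6] for convex measures (also [10, Remark 3.6]). For $R_{a,1/2}$, see Berck [4] and Langharst [18]. Insurance losses are skewed, however, and without symmetry the VaR can fail to be subadditive at every level, even for a uniform law on a triangle.

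We show that the Box-Cox CTE tolerates skewness, and also rough perturbations of the density up to a factor $C$ that can be computed exactly. The condition is
$$\Delta:=\frac1\gamma-1-(C-1)(1-a)>0. \tag{1}$$
The models are described in Section 2. Section 3 shows that (1) is the boundary near convex laws (Theorem 1) and near independent laws with $1/2<\gamma<1$ (Theorem 2). It then derives the admissible range of $a$. Examples are given in Section 4, and proofs in Appendix A.

## 2 Statistical framework

Let $X$ be a vector of $d$ losses with a density. A portfolio $\theta\in\mathbb R^d$ has loss $\langle\theta,X\rangle$. The quantity $R_{a,\alpha}(Y)$ is well defined when $\mathbb P(Y>0)>\alpha$, and we set $R_{a,\alpha}(0)=0$. It is positively homogeneous, so that subadditivity in $\theta$ is the same as convexity.

**Convex laws.** For $\gamma>0$, a probability density $g$ on $\mathbb R^d$ is called *$\gamma$-convex* if
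$$g=V^{-d-1/\gamma}\quad\text{with } V:\mathbb R^d\to(0,\infty]\text{ convex}.$$
These are the densities of Borell's $(-\gamma)$-concave measures. They include all log-concave densities, the multivariate Student and Pareto densities with extreme-value index at most $\gamma$, and their restrictions to convex sets. Writing $\mathbb P_0$ for the law with density $g$, we use two facts from [7]:

- **(B1)** The image of $\mathbb P_0$ by a surjective affine map has a $\gamma$-convex density.
- **(B2)** For every nonzero linear form $\ell$, the function $y\mapsto\mathbb P_0(\ell>y)^{-\gamma}$ is convex.

**The origin.** For $a<1$, the reverse Minkowski inequality gives $R_{a,\alpha}(Y+1)>R_{a,\alpha}(Y)+1$ whenever these are finite. The position of the origin therefore matters, and losses are measured net of a reference value such as a premium. The origin has *depth at least $\delta\in(0,1/2]$* if $\mathbb P_0(\ell>0)\ge\delta$ for every nonzero linear form $\ell$.

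**Perturbations.** A law $\mathbb P$ is *within a factor $C\ge1$* of $\mathbb P_0$ if $d\mathbb P/d\mathbb P_0$ is proportional to a measurable function $w$ with values in $[1,C]$. In this case $\mathbb P_0/C\le\mathbb P\le C\,\mathbb P_0$. The function $w$ is otherwise arbitrary.

We denote by $\mathcal P(\gamma,C,\delta)$ the set of laws, in all dimensions, that are within a factor $C$ of a $\gamma$-convex law for which the origin has depth at least $\delta$.

Finally, for $a<1$, $\Lambda$ denotes a Pareto variable with $\mathbb P(\Lambda>\lambda)=\lambda^{a-1}$, $\lambda\ge1$. Thus
$$\mathbb E\,\Lambda^{-\sigma}=\frac{1-a}{1-a+\sigma},\qquad\sigma\ge0. \tag{2}$$

## 3 Main results

### 3.1 A radial criterion

Let $X$ have density $f$. A point $x\in\mathbb R^d$ is called *regular* if
$$\mathbb E\big[\Lambda^{d+1}f(\Lambda x)\big]\le f(x)<\infty .$$

**Proposition 1 (Radial criterion)** *Let $a<1$ and $Y_j=\langle\theta_j,X\rangle$ with $\theta_j\neq0$, $j=0,1$. Assume that $R_{a,\alpha}$ is well defined at $Y_0$, $Y_1$ and $Y_0+Y_1$. If every point of the two half-spaces $\{\langle\theta_j,x\rangle>q_\alpha(Y_j)\}$ is regular, then*
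$$R_{a,\alpha}(Y_0+Y_1)\le R_{a,\alpha}(Y_0)+R_{a,\alpha}(Y_1).$$

Pointwise monotonicity of a power times the density is a known route to convexity of chance constraints at high confidence [15]. Here only an averaged inequality is needed, which is why rough densities are allowed. For instance, suppose that $f(\lambda x)\le C\lambda^{-d-1/\gamma}f(x)<\infty$ for all $\lambda\ge1$. By (2), $x$ is then regular as soon as (1) holds.

### 3.2 Models close to a convex law

**Theorem 1 (Sharp threshold, convex reference)** *Let $a<1$, $C\ge1$ and $\gamma>0$ with $a\gamma<1$. The following statements are equivalent.*

*(i) Condition (1) holds.*

*(ii) For every $\delta\in(0,1/2]$ there is $\alpha_0>0$ with the following property. For all $\alpha\le\alpha_0$, all $d$ and all $X$ with law in $\mathcal P(\gamma,C,\delta)$, the map $\theta\mapsto R_{a,\alpha}(\langle\theta,X\rangle)$ is well defined, finite and subadditive on $\mathbb R^d$.*

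*Under (1), with $\beta=2+1/\gamma$ and $B=(2^\beta/\delta)^\gamma$, one can take*
$$\alpha_0=\frac{\delta\,\varepsilon^2}{8C^2}\Big(\frac{\Delta}{\beta B}\Big)^{\beta},\qquad \varepsilon=\min\Big\{\frac1{2\beta B},\ \frac1{8C(1-a)}\Big\}. \tag{3}$$

For $C=1$, condition (1) reduces to $\gamma<1$, and every order $a<1$ qualifies. In general, the tolerated factors are $C<(1-a\gamma)/(\gamma-a\gamma)$. For $\gamma<1$, this bound tends to infinity at the CTE and to $1$ at the VaR.

**Corollary 1 (Coherence)** *Assume (1), and let $X$ have a law in $\mathcal P(\gamma,C,\delta)$ and $\alpha\le\alpha_0$. Then $c+\langle\theta,X\rangle\mapsto c+R_{a,\alpha}(\langle\theta,X\rangle)$ is a coherent risk measure on the affine functions of $X$.*

*In particular, for all $a<1$ and $\gamma<1$ there is $\alpha_0(a,\gamma)>0$ such that, for $\alpha\le\alpha_0(a,\gamma)$, the law-invariant functional $Y\mapsto\mathbb EY+R_{a,\alpha}(Y-\mathbb EY)$ is coherent on the affine functions of any $\gamma$-convex vector.*

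### 3.3 Models close to independence

Products of heavy-tailed densities are generally not convex in Borell's sense, and they need a different proof. The boundary turns out to be the same.

**Theorem 2 (Sharp threshold, independent reference)** *Let $a<1$, $C\ge1$ and $1/2<\gamma<1$. Let $\mathcal F$ be a finite set of densities on $[0,\infty)$, each regularly varying at infinity with index $-1-1/\gamma'$ for some $\gamma'\in(1/2,\gamma]$. Let $\mathbb P_0$ be the law of $(L_i-\mathbb EL_i)_{i\le d}$, where the $L_i$ are independent with densities in $\mathcal F$.*

*(i) Under (1), there is $\alpha_0>0$, depending only on $(a,\gamma,C,\mathcal F)$, with the following property. For all $\alpha\le\alpha_0$, all $d$ and all $X$ with law within a factor $C$ of $\mathbb P_0$, the map $\theta\mapsto R_{a,\alpha}(\langle\theta,X\rangle)$ is well defined, finite and subadditive on $[0,\infty)^d$.*

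*(ii) If $\Delta<0$, this conclusion fails for $d=2$ and $\mathcal F=\{\gamma^{-1}(1+x)^{-1-1/\gamma}\}$.*

Part (i) covers Pareto, Burr, Fréchet, inverse gamma and Fisher-Snedecor claims. The portfolios may overlap, and their weights may be arbitrarily unbalanced.

### 3.4 Choice of the order $a$

Theorem 1 bounds $a$ from below, and estimation bounds it from above. Let $\mathcal P_1$ be the set of univariate laws in $\mathcal P(\gamma,C,\delta)$. By (B1), it contains the law of every nonzero portfolio loss. Given an independent $n$-sample and $k=\lceil n\alpha\rceil$, the back-transformed direct estimator of [1] is
$$\widehat R_n=K_a^{-1}\Big(\frac1k\sum_{j=1}^kK_a(Y_{n-j+1,n})\Big),$$
set to zero if $Y_{n-k+1,n}\le0$. The next result uses standard arguments, as in [8] and [12].

**Proposition 2 (Rates at a fixed level)** *Let $a\le1$, $a\gamma<1$ and $0<\alpha<\delta/C$.*

*(i) If $2a\gamma<1$, then $\sqrt n\,(\widehat R_n/R_{a,\alpha}-1)$ is bounded in probability, uniformly on $\mathcal P_1$.*

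*(ii) If $2a\gamma>1$, there is $c>0$ such that, for large $n$, every estimator $T_n$ satisfies*
$$\sup_{\mathcal P_1}\mathbb P\big(|T_n/R_{a,\alpha}-1|\ge c\,n^{a\gamma-1}\big)\ge1/8 .$$

**Corollary 2 (Coherence together with root-$n$ estimation)** *Let $1/2<\gamma<1$ and $C\ge1$. There is an order $a\le1$ that has property (ii) of Theorem 1, and is uniformly root-$n$ estimable on $\mathcal P_1$ at each fixed $\alpha<\delta/C$, if and only if*
$$C(2\gamma-1)<1 .$$
*Leaving aside the endpoint $a=1/(2\gamma)$, these orders are exactly those with*
$$1-\frac{1-\gamma}{\gamma(C-1)}<a<\frac1{2\gamma},$$
*where the left-hand side is $-\infty$ when $C=1$.*

## 4 Illustration on examples

**The VaR is not covered.** Let $(Y,Z)$ be uniform on the centered triangle $\{|z|\le y+2\le3\}$. This law is $\gamma$-convex for every $\gamma$. For $0<s<3$ and small $t$, the part of the triangle where $y+2+tz\le s$ has area $s^2/(1-t^2)$. Hence
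$$q_\alpha(Y+tZ)=3\sqrt{(1-\alpha)(1-t^2)}-2$$
near $t=0$. This is strictly concave, so the VaR fails to be subadditive at every level.

**Multivariate Pareto losses.** Let $f(x)\propto(1+\sum x_i)^{-d-1/\gamma}$ on $[0,\infty)^d$, with $\gamma<1$ and without centering. If $\sum x_i\ge(d+1)\gamma/(1-\gamma)$, then $\lambda^{d+1}f(\lambda x)$ is nonincreasing on $[1,\infty)$, so $x$ is regular. Points outside the orthant are trivially regular. For $\theta\in[0,\infty)^d$, one has $q_\alpha(\langle\theta,X\rangle)\ge(\alpha^{-\gamma}-1)\max_i\theta_i$. Proposition 1 therefore gives subadditivity on long portfolios, for all $a<1$, when
$$\alpha\le\Big(\frac{1-\gamma}{1+d\gamma}\Big)^{1/\gamma}.$$
For $\gamma=0.7$, this is about $5\%$ when $d=2$ and $0.9\%$ when $d=10$.

**The order $a=1/2$.** This is the value used in the numerical work of [1]. For $\gamma=0.7$, it is root-$n$ estimable, and it satisfies (1) exactly when $C<13/7$. Some order has both properties exactly when $C<5/2$. The CTE itself cannot be estimated uniformly faster than $n^{-0.3}$.

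## 5 Conclusion

In the two families of skewed models considered here, the Box-Cox transform keeps subadditivity at extreme levels, uniformly in the number of risks. What a smaller $a$ costs is tolerance to perturbations of the model, and (1) measures this cost exactly.

The sharpness concerns the region of parameters $(a,\gamma,C)$. The level (3) is numerically very conservative, and the level in Theorem 2 is not explicit. The best levels remain open, as does the independent case with $\gamma\le1/2$.

## A Appendix: Proofs

We write $R=R_{a,\alpha}$ and $\psi(y)=K_a(\max(y,1))$. For $a<1$, in the sense of distributions,
$$\psi''(dy)=\delta_1(dy)-\mathbb P(\Lambda\in dy), \tag{4}$$
where $\delta_1$ is the Dirac mass at $1$. When $a<0$, we set $K_a^{-1}=+\infty$ on $[-1/a,\infty)$. Then $K_a^{-1}$ is convex and nondecreasing on $[0,\infty)$ for every $a<1$.

### A.1 Preliminary results

The first lemma is a multiplicative form of the variational formula of Rockafellar and Uryasev [21].

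**Lemma 1** *Let $a<1$.*

*(i) If $\mathbb P(Y>0)>\alpha$, then $R(Y)\le sK_a^{-1}\big(\mathbb E\psi(Y/s)/\alpha\big)$ for all $s>0$, with equality at $s=q_\alpha(Y)$.*

*(ii) Let $q_j=q_\alpha(Y_j)>0$, and let $R$ be well defined at $Y_0$, $Y_1$ and $Y_0+Y_1$. If*
$$\Phi(t)=\mathbb E\,\psi\big((1-t)Y_0/q_0+tY_1/q_1\big)$$
*is convex on $[0,1]$, then $R(Y_0+Y_1)\le R(Y_0)+R(Y_1)$.*

**Proof.** (i) By homogeneity, $\alpha K_a(R(Y)/s)=\mathbb E[K_a(Y/s);\,Y>q_\alpha(Y)]$. Since $\psi\ge0$ and $\psi\ge K_a$ on $(0,\infty)$, this is at most $\mathbb E\psi(Y/s)$, with equality at $s=q_\alpha(Y)$.

(ii) We may assume $Y_0+Y_1\ne0$. The function $h=K_a^{-1}(\Phi/\alpha)$ is convex. Applying (i) with $s=q_0+q_1$ gives
$$R(Y_0+Y_1)\le s\,h(q_1/s)\le q_0h(0)+q_1h(1)=R(Y_0)+R(Y_1).\qquad\blacksquare$$

The next lemma gives uniform tail bounds.

**Lemma 2** *Let $\alpha<\delta/C$. There are $c,y_0>0$ and $\alpha'>\alpha$, depending only on $(\alpha,\gamma,C,\delta)$, such that every $Y$ with law in $\mathcal P_1$ and $q_\alpha(Y)=1$ satisfies*
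$$\mathbb P(Y>y_0)\ge\alpha'\qquad\text{and}\qquad\mathbb P(Y>y)\le c\,y^{-1/\gamma}\quad(y\ge1).$$

**Proof.** By (B2), $v(y)=\mathbb P_0(Y>y)^{-\gamma}$ is convex. Moreover $v(0)\le\delta^{-\gamma}<(C\alpha)^{-\gamma}\le v(1)\le(C/\alpha)^\gamma$. Hence $v(y)\ge y\,((C\alpha)^{-\gamma}-\delta^{-\gamma})$ for $y\ge1$, and $v(y)\le\delta^{-\gamma}+y(C/\alpha)^\gamma$ for $0\le y\le1$. Both claims follow from $\mathbb P_0/C\le\mathbb P\le C\,\mathbb P_0$ and $\delta/C>\alpha$. $\blacksquare$

The following lemma is the core of Theorem 1. Along a ray in a half-plane of small mass, a convex density either already decays at nearly the rate $\lambda^{-\beta}$, or it collapses almost at once.

**Lemma 3** *Assume (1), and let $\beta,B,\varepsilon,\alpha_0$ be as in (3). Let $\mathbb P_0$ have a $\gamma$-convex density $g=V^{-\beta}$ on $\mathbb R^2$, the origin having depth at least $\delta$. Let $\ell$ be a linear form with $\mathbb P_0(\ell>1)\le C\alpha_0$. Then*
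$$\mathbb E\big[\Lambda^3g(\Lambda x)\big]\le g(x)/C\qquad\text{whenever }\ell(x)>1 .$$

**Proof.** Note that $\beta>3$, $B>1$, $\varepsilon<1/6$ and $N:=\beta/\Delta>1$.

*Step 1: $V\ge m:=V(0)/B$ everywhere.* Since its depth is positive, the origin is interior to $\{V<\infty\}$. So $V$ has a subgradient there, and $V\ge V(0)$ on some half-plane $H$ whose boundary contains the origin. Let $p$ satisfy $s:=V(p)/V(0)<1$. For $u\in H$,
$$V((1-s)p+su)\le V(p)+sV(u)\le2sV(u).$$
Integrating $g$ over $(1-s)p+sH$ gives $1\ge s^2(2s)^{-\beta}\delta$. Since $\beta-2=1/\gamma$, this means $s\ge1/B$.

*Step 2: if $\ell(p)\ge1+\varepsilon$, then*
$$V(p)^\beta\ge4C\,(NV(0))^\beta. \tag{5}$$
Let $s=\varepsilon/(1+\varepsilon)$, so that $s^2\ge\varepsilon^2/2$. The map $u\mapsto(1-s)p+su$ sends $\{\ell>0\}$ into $\{\ell>1\}$. By convexity and Step 1,
$$V((1-s)p+su)\le\max(V(p),V(u))\le V(p)V(u)/m .$$
Therefore $C\alpha_0\ge\mathbb P_0(\ell>1)\ge s^2\delta\,(m/V(p))^\beta$. Inserting (3) gives (5).

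*Step 3: points where $V$ is large.* For $\lambda\ge1$, convexity gives
$$V(\lambda u)\ge V(u)+(\lambda-1)\big(V(u)-V(0)\big). \tag{6}$$
If $V(u)\ge NV(0)$, the right-hand side is at least $V(u)\,(1+(\lambda-1)(1-1/N))\ge V(u)\lambda^{1-1/N}$. Since $\beta(1-1/N)-3=(C-1)(1-a)$, we obtain
$$\lambda^3g(\lambda u)\le\lambda^{-(C-1)(1-a)}g(u)\qquad\text{if }V(u)\ge NV(0). \tag{7}$$
This also holds when $V(u)=\infty$, both sides being zero. If $V(x)\ge NV(0)$, the lemma follows from (7) and (2).

*Step 4: the case $V(x)<NV(0)$.* For $1\le\lambda\le1+\varepsilon$, (6) and Step 1 give
$$V(\lambda x)\ge(1-\varepsilon B)V(x)\ge\Big(1-\frac1{2\beta}\Big)V(x).$$
Since $(1-1/(2\beta))^\beta\ge1/2$ and $(1+\varepsilon)^3\le2$, it follows that $\lambda^3g(\lambda x)\le4g(x)$ on this range. Its probability is $\mathbb P(\Lambda\le1+\varepsilon)\le(1-a)\varepsilon\le1/(8C)$, so it contributes at most $g(x)/(2C)$.

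For $\lambda>1+\varepsilon$, apply (5) and then (7) at $p=(1+\varepsilon)x$:
$$\lambda^3g(\lambda x)\le(1+\varepsilon)^3g(p)\le\frac{2}{4C}\,(NV(0))^{-\beta}\le\frac{g(x)}{2C}.$$
Adding the two contributions concludes the proof. $\blacksquare$

We now turn to independent losses. In the next lemma, $X$ has the law $\mathbb P_0$ of Theorem 2 and $\theta\in(0,\infty)^d$. Put
$$Y_i=\theta_iX_i,\quad Y=\sum_iY_i,\quad p_i=\mathbb P_0(Y_i>1),\quad\eta=\eta(\theta)=\sum_ip_i .$$
Let $\nu_i\in[1/\gamma,2)$ be the reciprocal of the extreme-value index of $X_i$. For real numbers $r_i$, put
$$Z=\sum_ir_iY_i,\qquad Q=\sum_i\nu_ir_i^2p_i .$$
Given $\kappa\in(0,1/4)$, fix a smooth function $\chi$ that vanishes on $(-\infty,1-\kappa]$, equals $y^{a-2}$ on $[1,\infty)$, and lies between $0$ and $y^{a-2}$ in between.

**Lemma 4** *For every probability density $\varrho$ supported by $[1,1+\kappa]$,*
$$\mathbb E_0\big[Z^2\varrho(Y)\big]\ge\big(1-c\kappa-o(1)\big)Q,\qquad \mathbb E_0\big[Z^2\chi(Y)\big]\le\frac{1+c\kappa+o(1)}{1/\gamma-a}\,Q .$$
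*Here $c$ depends only on $(a,\mathcal F)$. The terms $o(1)$ tend to zero as $\eta\to0$ for fixed $\kappa$, uniformly in $d$, $\theta$, $(r_i)$, $\varrho$ and the choice of the densities in $\mathcal F$.*

**Proof.** Since $\mathcal F$ is finite, $\eta\to0$ forces $\max_i\theta_i\to0$. Let $f_i$ be the density of $Y_i$. The uniform convergence theorem, Potter's bounds and Karamata's theorem [5, Section 1.5] give, for small $\eta$,
$$f_i(u)/p_i=\nu_iu^{-1-\nu_i}+o(1)\ \text{ locally uniformly on }(0,\infty),\qquad u^2f_i(u)\le cp_i\ \ (u\ge1), \tag{8}$$
$$\mathbb E_0\min(Y_i^2,|Y_i|)\le cp_i. \tag{9}$$
In (9) we used $1<\nu_i<2$. The negative part of $Y_i$ contributes $O(\theta_i^2)=O(p_i)$, because $X_i$ is bounded below.

Let $\bar Y_j=Y_j\mathbf 1\{|Y_j|\le1/2\}$. By (9) and $\mathbb E_0Y_j=0$, each of $\mathbb P_0(\bar Y_j\ne Y_j)$, $\mathbb E_0\bar Y_j^2$ and $|\mathbb E_0\bar Y_j|$ is at most $cp_j$. Also $(\sum|r_j|p_j)^2\le\eta Q$ by the Cauchy-Schwarz inequality. Hence
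$$\mathbb E_0\Big(\sum_{j\ne i}r_j\bar Y_j\Big)^2\le cQ. \tag{10}$$
Set $Y^{(i)}=Y-Y_i$ and $Z^{(i)}=Z-r_iY_i$. Taking all $r_j=1$ in (10) shows that $Y^{(i)}\to0$ in probability, uniformly. Thus the event
$$\Omega_i=\big\{|Y^{(i)}|\le\kappa\text{ and }|Y_j|\le1/2\text{ for all }j\ne i\big\}$$
has probability $1-o(1)$. It is independent of $Y_i$.

*Lower bound.* On $\Omega_i\cap\{\varrho(Y)>0\}$ one has $Y_i\in[1-\kappa,1+2\kappa]$, so these events are disjoint. On the $i$-th one, use
$$Z^2\ge(1-\kappa)r_i^2Y_i^2-(Z^{(i)})^2/\kappa$$
and integrate first with respect to $Y_i$. By (8) and $\int\varrho=1$,
$$\mathbb E_0\big[Z^2\varrho(Y);\Omega_i\big]\ge\big(1-c\kappa-o(1)\big)\nu_ir_i^2p_i-\frac{cp_i}{\kappa}\,\mathbb E_0\big[(Z^{(i)})^2;\Omega_i\big].$$
By (10), the subtracted terms sum to at most $c\eta Q/\kappa=o(1)Q$.

*Upper bound.* Expand $Z^2$. For $i\ne j$, let $W=Y-Y_i-Y_j$. Since $Y_i$ and $Y_j$ are centered and independent,
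$$\mathbb E_0[Y_iY_j\chi(Y)]=\mathbb E_0\big[Y_iY_j\{\chi(W+Y_i+Y_j)-\chi(W+Y_i)-\chi(W+Y_j)+\chi(W)\}\big].$$
The functions $\chi,\chi',\chi''$ are bounded, so the brace is at most $c_\kappa\min(1,|Y_i|)\min(1,|Y_j|)$ in absolute value. By (9), the off-diagonal terms sum to at most $c_\kappa(\sum|r_i|p_i)^2\le c_\kappa\eta Q$.

The $i$-th diagonal term is $r_i^2p_i\,\mathbb E_0J_i(Y^{(i)})$, where
$$J_i(s)=\int\chi(u+s)\,\frac{u^2f_i(u)}{p_i}\,du .$$
By (8) and (9), the measure $u^2f_i(u)\,du/p_i$ has bounded mass on $(-\infty,1]$ and bounded density on $[1,\infty)$. As $\chi$ and $\chi'$ are bounded and integrable, $|J_i|+|J_i'|\le c_\kappa$. Hence $\mathbb E_0J_i(Y^{(i)})=J_i(0)+o(1)$. Finally, dominated convergence gives
$$J_i(0)\le\nu_i\int_{1-\kappa}^\infty u^{a-1-\nu_i}\,du+o(1)\le\frac{\nu_i(1+c\kappa)}{1/\gamma-a}+o(1).\qquad\blacksquare$$

The last lemma produces the counterexamples. As in the sensitivity analysis of the VaR [14], curvature is governed by conditional second moments.

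**Lemma 5** *Let $a<1$ and $b>0$. Under $\mathbb P_0$, let $(Y,Z)$ have a bounded density $g$ that is even in $z$, positive and continuous on $\{|z|<y+b\}$, and zero elsewhere. Assume $\mathbb E_0\psi(Y)<\infty$ and put $G(y)=\int z^2g(y,z)\,dz$. Suppose that $q>0$ satisfies*
$$C\,\mathbb E\,G(\Lambda q)>G(q). \tag{11}$$
*Then there are a law within a factor $C$ of $\mathbb P_0$ and a level $0<\alpha\le C\,\mathbb P_0(Y>q)$ for which, for all small $t>0$,*
$$R(2Y)>R(Y+tZ)+R(Y-tZ).$$

**Proof.** Choose $q'>q$ such that $C\,\mathbb E[G(\Lambda q);\Lambda q>q']>G(q)$. Let $w(y)=1$ for $y\le q'$ and $w(y)=C$ for $y>q'$. Let $\mathbb P$ have density $f=c_0wg$, and put $\alpha=\mathbb P(Y>q)$. Then $q_\alpha(Y)=q$, and $R(Y\pm tZ)$ is well defined and finite for small $t$.

One has $\psi(y+h)+\psi(y-h)-2\psi(y)=\int(|h|-|y-v|)_+\,\psi''(dv)$. By (4) and the symmetry in $z$,
$$2q\,\big\{\mathbb E\psi((Y+tZ)/q)-\mathbb E\psi(Y/q)\big\}=D_t(q)-\mathbb E\,D_t(\Lambda q), \tag{12}$$
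where
$$D_t(v)=\mathbb E\big(t|Z|-|Y-v|\big)_+=t^2\iint z^2(1-|u|)_+\,f(v+t|z|u,z)\,du\,dz .$$
For $t\le1/2$, the integrand vanishes unless $|z|\le2(v+b)$. Dominated convergence gives $t^{-2}D_t(v)\to c_0w(v)G(v)$ for $v\ne q'$. By Fatou's lemma and the choice of $q'$, (12) is negative for small $t>0$. Lemma 1(i) with $s=q$ then yields $R(Y-tZ)=R(Y+tZ)<R(Y)$. $\blacksquare$

### A.2 Proofs of main results

**Proof of Proposition 1.** Put $\vartheta_j=\theta_j/q_\alpha(Y_j)$. In polar coordinates,
$$\mathbb E\psi(\langle\theta,X\rangle)=\int_{S^{d-1}}h_u(\langle\theta,u\rangle)\,du,\qquad h_u(t)=\int_0^\infty\psi(tr)\,r^{d-1}f(ru)\,dr .$$
By Lemma 1(ii), it suffices to show that each $h_u$ is convex on $(-\infty,t^*]$, where $t^*=\max_j\langle\vartheta_j,u\rangle$. Since $h_u=0$ on $(-\infty,0]$, we may assume $t^*>0$.

By Tonelli's theorem, $h_u(t)=\int_0^tk_u$ for $t>0$, with
$$k_u(t)=t^{a-1}\int_{1/t}^\infty r^{a+d-1}f(ru)\,dr\ge0 .$$
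For $0<t<t^*$, the point $x=u/t$ lies in one of the two half-spaces, so it is regular. Hence $k_u$ is finite and locally absolutely continuous on $(0,t^*)$, and almost everywhere
$$k_u'(t)=t^{-d-2}\Big(f(x)-\mathbb E\big[\Lambda^{d+1}f(\Lambda x)\big]\Big)\ge0 .$$
Thus $k_u$ is nonnegative and nondecreasing, which proves the convexity. $\blacksquare$

**Proof of Theorem 1.** *(i) implies (ii).* Let $\alpha\le\alpha_0$, with $\alpha_0$ given by (3). Since $\alpha_0<\delta/C$, $R$ is well defined on all portfolios. It is finite by Lemma 2. For linearly dependent portfolios, subadditivity follows from $R\ge0$ and homogeneity.

Let $\theta_0,\theta_1$ be linearly independent and $Y_j=\langle\theta_j,X\rangle$. By (B1), the pair $(Y_0,Y_1)$ has a density $f=c_0wg$ on $\mathbb R^2$, where $g$ is $\gamma$-convex and gives the origin depth at least $\delta$. Here $w$ is a conditional expectation of the original weight, and can be taken in $[1,C]$ everywhere. Each half-plane $\{y_j>q_\alpha(Y_j)\}$ has $g$-mass at most $C\alpha_0$. At each of its points, Lemma 3 gives
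$$\mathbb E\big[\Lambda^3f(\Lambda x)\big]\le c_0C\,\mathbb E\big[\Lambda^3g(\Lambda x)\big]\le c_0g(x)\le f(x).$$
Proposition 1, applied in dimension two, concludes.

*(ii) implies (i).* Suppose that $\Delta\le0$. Take
$$g(y,z)\propto(y+2)^{-\beta}\,\mathbf 1\{|z|<y+1\},\qquad\beta=2+1/\gamma .$$
This density is $\gamma$-convex. The origin is interior to its support, so it has some depth $\delta>0$. Moreover $\mathbb E_0\psi(Y)<\infty$ because $a\gamma<1$.

Here $G(y)\propto(y+1)^3(y+2)^{-\beta}$. With $\sigma=\max(\beta-3,0)$, the function $y^\sigma G(y)$ is strictly increasing on $(0,\infty)$. Since $\Delta\le0$ gives $\sigma\le(C-1)(1-a)$, (2) yields
$$C\,\mathbb E\,G(\Lambda q)>C\,G(q)\,\mathbb E\Lambda^{-\sigma}\ge G(q)\qquad\text{for every }q>0 .$$
Letting $q\to\infty$ in Lemma 5, we obtain laws in $\mathcal P(\gamma,C,\delta)$ that violate subadditivity at arbitrarily small levels. $\blacksquare$

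**Proof of Corollary 1.** Call the functional $\rho$. It is well defined because $X$ has a density. It is translation equivariant, positively homogeneous and, by Theorem 1, subadditive. Since $\rho(Y)\le\operatorname{ess\,sup}Y$, the inequality $Y\le Y'$ implies $\rho(Y)\le\rho(Y')+\rho(Y-Y')\le\rho(Y')$. So $\rho$ is monotone.

Now let $Y$ be a nonzero linear form of a $\gamma$-convex vector with $\gamma<1$, and let $\bar F$ be its survival function. By (B2), $Y$ is integrable, and Jensen's inequality gives the classical bound
$$\bar F(\mathbb EY)^{-\gamma}\le\mathbb E\,\bar F(Y)^{-\gamma}=\frac1{1-\gamma}.$$
The centered vector therefore has a law in $\mathcal P(\gamma,1,(1-\gamma)^{1/\gamma})$, and (1) holds with $C=1$. $\blacksquare$

**Proof of Theorem 2.** (i) We use the notation of Lemma 4, and denote by $w$ the weight that defines the law of $X$.

*Step 1: convexity when $\eta$ is small.* For a continuous probability density $\varrho$ supported by $[1,1+\kappa]$, let $\psi_\varrho(y)=\int\psi(y/s)\varrho(s)\,ds$. This function is $C^2$ and vanishes on $(-\infty,1]$. For $y\ge1$,
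$$\psi_\varrho''(y)=\frac{\varrho(y)}y-(1-a)y^{a-2}\int_1^ys^{-a}\varrho(s)\,ds .$$
Since $1\le w\le C$, Lemma 4 gives, with $c'$ depending only on $(a,\gamma,C,\mathcal F)$,
$$\begin{aligned}\mathbb E_0\big[wZ^2\psi_\varrho''(Y)\big]&\ge\frac{\mathbb E_0[Z^2\varrho(Y)]}{1+\kappa}-C(1-a)(1+\kappa)^{|a|}\,\mathbb E_0[Z^2\chi(Y)]\\&\ge\Big(\frac{\Delta}{1/\gamma-a}-c'\kappa-o(1)\Big)Q .\end{aligned}$$
Fix $\kappa$, and then $\eta_0>0$, so that this is nonnegative whenever $\eta\le3\eta_0$, for every $\varrho$.

Let $\theta^0,\theta^1\in(0,\infty)^d$ satisfy $\eta(\theta^0)+\eta(\theta^1)\le3\eta_0$. Each $p_i$ is nondecreasing in $\theta_i$, so $\eta\le3\eta_0$ on the segment joining them. At each point of this segment, $\langle\theta^1-\theta^0,X\rangle$ is of the form $Z$. Since $|\psi_\varrho''|\le c_\varrho\chi$, Lemma 4 bounds $\mathbb E_0[Z^2|\psi_\varrho''(Y)|]$ along the segment. Fubini's theorem then shows that $\mathbb E\psi_\varrho(\langle\theta,X\rangle)$ has a nondecreasing derivative along it.

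Let $\varrho$ concentrate at $1$. As $0\le\psi_\varrho(y)\le|y|$, the function $\theta\mapsto\mathbb E\psi(\langle\theta,X\rangle)$ is convex on the segment. By continuity, it is convex on any segment of $[0,\infty)^d$ whose endpoints satisfy $\eta\le\eta_0$.

*Step 2: small levels force $\eta\le\eta_0$.* Suppose that $\eta(\theta)=\eta_0$, and discard the zero coordinates of $\theta$. The events $\Omega_i\cap\{Y_i>2\}$ are disjoint and imply $Y>1$. Moreover $\mathbb P_0(Y_i>2)=(2^{-\nu_i}+o(1))p_i$. After decreasing $\eta_0$ if necessary,
$$\mathbb P_0(Y>1)\ge\eta_0/10. \tag{13}$$
If $\eta(\theta)>\eta_0$, then $\eta(t\theta)=\eta_0$ for some $t<1$, so (13) remains true.

We may also take $\eta_0$ smaller than the probability that $L>\mathbb EL$, for every density of $L$ in $\mathcal F$. Then every nonzero $\theta\in[0,\infty)^d$ has a positive multiple with $\eta=\eta_0$, and so $\mathbb P(\langle\theta,X\rangle>0)\ge\eta_0/(10C)$.

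Set $\alpha_0=\eta_0/(20C)$. For $\alpha\le\alpha_0$, $R$ is well defined on $[0,\infty)^d$, and finite since $X$ is integrable. If $q_\alpha(\langle\theta,X\rangle)=1$, then $\mathbb P_0(Y>1)\le C\alpha<\eta_0/10$, and (13) forces $\eta(\theta)<\eta_0$. Step 1 and Lemma 1(ii) give subadditivity.

(ii) Let $L_1,L_2$ be independent with density $\varphi(x)=\gamma^{-1}(1+x)^{-1-1/\gamma}$. Put $b=2\,\mathbb EL_1$, $Y=L_1+L_2-b$ and $Z=L_1-L_2$. With $x=y+b$, dominated convergence gives
$$G(y)=2\int_0^{x/2}(x-2u)^2\varphi(x-u)\varphi(u)\,du\sim2x^2\varphi(x)\qquad(y\to\infty).$$
So $G$ is regularly varying with index $1-1/\gamma$. By Fatou's lemma and (2),
$$\liminf_{q\to\infty}\frac{C\,\mathbb E\,G(\Lambda q)}{G(q)}\ge\frac{C(1-a)}{1/\gamma-a}>1$$
when $\Delta<0$. Thus (11) holds for all large $q$. The losses $Y\pm tZ$ are long portfolios for $t<1$, and Lemma 5 concludes. $\blacksquare$

**Proof of Proposition 2.** (i) By scaling, assume $q_\alpha(Y)=1$. All bounds below are uniform on $\mathcal P_1$. Lemma 2 and $2a\gamma<1$ give $\mathbb E\psi(Y)^2\le c$ and $1\le R\le c$. The same lemma shows that $Y_{n-k+1,n}$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one.

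Let $N_n$ be the number of observations above $1$, so that $N_n-k=O_P(\sqrt n)$. Then
$$\Big|\sum_{j=1}^kK_a(Y_{n-j+1,n})-\sum_{i=1}^n\psi(Y_i)\Big|\le|N_n-k|\,\big|K_a(Y_{n-k+1,n})\big|=O_P(\sqrt n).$$
Since $\mathbb E\psi(Y)=\alpha K_a(R)$, Chebyshev's inequality gives $K_a(\widehat R_n)=K_a(R)+O_P(n^{-1/2})$. The claim follows because $K_a^{-1}$ is Lipschitz near $K_a([1,c])$.

(ii) Consider the density proportional to $(1+|y|)^{-1-1/\gamma}$, and its normalized restriction to the symmetric interval of mass $1-1/n$. Both laws belong to $\mathcal P_1$. For $n\ge2$, the total variation distance between their $n$-fold products is $1-(1-1/n)^n\le3/4$.

For $u\le1/2$, their upper quantile functions are $q(u)=(2u)^{-\gamma}-1$ and $q\big(u+(1-2u)/(2n)\big)$. The two values of $R^a$ therefore differ by
$$\frac1\alpha\int_0^{1/(2n)}q(u)^a\,du+O(1/n),$$
which has exact order $n^{a\gamma-1}$. Le Cam's two-point inequality concludes. $\blacksquare$

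**Proof of Corollary 2.** By Proposition 2, uniform root-$n$ estimation is possible for $a<1/(2\gamma)$ and impossible for $1/(2\gamma)<a\le1$. By Theorem 1, an order $a\le1/(2\gamma)<1$ has property (ii) exactly when (1) holds, which is the stated lower bound on $a$. Such an order exists if and only if
$$(C-1)\Big(1-\frac1{2\gamma}\Big)<\frac1\gamma-1,$$
that is, $C(2\gamma-1)<1$. Since this inequality is strict, the order can be chosen below $1/(2\gamma)$. $\blacksquare$
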